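\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FE}{\texttt{FE}}
\newcommand{\sgn}{\texttt{sgn}}
\newcommand{\R}{\mathbb{R}}

\title{Solving for the Flipped Variable: A Short Proof that\\
Rounding-Friendly Constraints Have Isolated Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous solvers for hybrid SAT replace each Boolean constraint by a
multilinear polynomial. A constraint is rounding-friendly if taking signs turns
every real zero of its polynomial into a satisfying assignment. Zhang, Wu Fung,
Kyrillidis, Osher and Vardi showed that such a constraint has isolated
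violations. We prove their theorem in a few lines by solving one linear
equation. The only outside fact needed is the uniqueness of the polynomial.
The proof also works under a weaker, local hypothesis, which turns out to be
equivalent to having isolated violations.
\end{abstract}

\section{Introduction}
Many instances of the Boolean satisfiability (SAT) problem mix clauses with
XOR, Not-All-Equal and cardinality constraints. Continuous optimization gives a
uniform way to treat these hybrid formulas. Polynomial objectives for clauses
were studied by Gu, Gu and Du~\cite{gu}, and FourierSAT~\cite{fouriersat}
handles other constraints by optimizing their Walsh-Fourier expansions over
$[-1,1]^n$. Later work has moved this approach to GPUs~\cite{cen} and analyzed
its gradient dynamics~\cite{karalias}.

Zhang, Wu Fung, Kyrillidis, Osher and Vardi~\cite{original} search all of
$\R^n$ instead. They minimize the sum of the squared expansions, plus a penalty
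for non-Boolean coordinates. The penalty can be dropped when every constraint
is \emph{rounding-friendly}. Their main theorem~\cite[Theorem~16]{original}
limits the constraints with this property: their violating assignments must be
isolated in the Hamming cube.

We know of two earlier proofs. The first~\cite{original} fixes variables one by
one until the constraint becomes identically false. It takes a Shannon
expansion at the last step and applies a surjectivity lemma for multilinear
polynomials to the remaining cofactor. A revised version of the
paper~\cite{revised} makes explicit that only essential variables count. It
uses an argument about Fourier coefficients, which also shows that the
rounding-friendly constraints are exactly those whose violation set is empty or
affine over $\mathbb{F}_2$~\cite[Corollary~18]{revised}.

\medskip
\noindent\textbf{Contribution}. We give a direct proof of the theorem, in the
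general form stated in~\cite{revised}. If two violations differ in one
variable, then the sign of that variable does not matter, so we are free to
solve for it. This produces a zero that rounds to a violation, unless the
variable is absent from the polynomial. No chain of restrictions is needed, nor
any information about individual Fourier coefficients, nor any continuity or
limit argument.

Splitting a multilinear polynomial on a variable and solving for that variable
is a standard device, and \cite{original} already uses it to prove the
surjectivity lemma. Our observation is that, applied to the variable in which
the two violations differ, it proves the whole theorem. We also show that the
zeros used in this proof characterize isolated violations exactly. The affine
classification is a separate result of~\cite{revised}, which we neither use nor
reprove.

\section{Notation and Preliminaries}

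\subsection{Boolean Constraints and Rounding}
As in~\cite{original}, we encode \texttt{True} by $-1$ and \texttt{False} by
$+1$.

\begin{definition}[Violations, essential variables]
A Boolean constraint is a map $c:\{\pm1\}^n\to\{\texttt{True},\texttt{False}\}$.
Its \emph{violations} are the assignments it maps to \texttt{False}. A variable
$x_i$ is \emph{essential} if $c$ takes different values on some two assignments
that differ only in $x_i$.
\end{definition}

Rounding is done by the map $\sgn:\R^n\to\{\pm1\}^n$, which replaces each
negative coordinate by $-1$ and every other coordinate by $+1$.

\subsection{The Walsh-Fourier Expansion}
A polynomial is \emph{multilinear} if it has degree at most one in each
variable. The following textbook fact is what makes the polynomial of a
constraint well defined. It is the only result that our proofs cite.

\begin{theorem}[{Walsh-Fourier expansion \cite[Theorem~1.1]{odonnell}}]
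\label{thm:expansion}
Every function $\{\pm1\}^n\to\R$ is the restriction of exactly one real
multilinear polynomial. In particular, a multilinear polynomial that vanishes
on $\{\pm1\}^n$ is the zero polynomial.
\end{theorem}

We write $\FE_c$ for the multilinear polynomial that equals $1$ on the
violations of $c$ and $0$ on its satisfying assignments.

\section{Isolated Violations: Why Are They Necessary?}
In this section we state the theorem, illustrate the argument, and identify how
much of the hypothesis it uses. The proofs are in Appendix~\ref{app:proofs}.
The first two definitions come from~\cite{original,revised}.

\begin{definition}[Rounding-friendly]
A constraint $c$ is \emph{rounding-friendly} if $\sgn(l)$ satisfies $c$ for
every $l\in\R^n$ with $\FE_c(l)=0$.
\end{definition}

Zhang et al.\ also consider $\epsilon$-rounding-friendly constraints, for which
the same is required whenever $|\FE_c(l)|\le\epsilon$. For every
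$\epsilon\ge0$ these are rounding-friendly, so the theorem below covers them.

\begin{definition}[Isolated violations]
A constraint has \emph{isolated violations} if, whenever two of its violations
differ in exactly one variable, that variable is not essential.
\end{definition}

When all variables are essential, this says that no two violations are at
Hamming distance one, which is the wording of~\cite{original}. The exception
for inessential variables, added in~\cite{revised}, cannot be avoided. For
instance, $c(x_1,x_2)=x_1$ has $\FE_c=(1+x_1)/2$ and is rounding-friendly,
although $(1,1)$ and $(1,-1)$ both violate it.

\begin{theorem}[Zhang et al.\ \cite{original,revised}]
\label{thm:main}
Every rounding-friendly constraint has isolated violations.
\end{theorem}

The following example shows the argument at work.

\begin{example}
Let $c$ be ``if $x_1$ then $x_2$ else $x_3$'', so that
\[
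\FE_c=\tfrac14(1-x_1)(1+x_2)+\tfrac14(1+x_1)(1+x_3).
\]
Both $(-1,1,1)$ and $(-1,1,-1)$ violate $c$, so we try to solve for $x_3$. Its
coefficient $(1+x_1)/4$ vanishes at $(x_1,x_2)=(-1,1)$, but not at the point
$(-\tfrac12,1)$, which has the same signs. Solving there gives the zero
$(-\tfrac12,1,-7)$, which rounds to a violation.
\end{example}

It is instructive to compare this with a proof through Fourier coefficients.
The natural such proof has three steps.\footnote{This outline is our own
reconstruction. We rely on the main text of~\cite{revised} for its statements
and its description of the method, and have not seen its appendix.}
First, the intermediate value theorem shows that $\FE_c$ is positive on the
open orthant of each violation $v$. Second, a limit argument shows that every
monomial of $\FE_c$, taken with its coefficient, is nonnegative at $v$. Third,
these signs are compared at two adjacent violations. Our proof needs none of
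these steps. It looks only at zeros in which all coordinates but one are close
to Boolean values, which suggests the following notion.

\begin{definition}[Locally rounding-friendly]
A point of $\R^n$ is \emph{$\delta$-almost Boolean} if all of its coordinates,
with at most one exception, are at distance at most $\delta$ from $\{\pm1\}$.
A constraint $c$ is \emph{locally rounding-friendly} if there is
$\delta\in(0,1)$ such that $\sgn(l)$ satisfies $c$ for every $\delta$-almost
Boolean zero $l$ of $\FE_c$.
\end{definition}

\begin{proposition}
\label{prop:local}
A constraint is locally rounding-friendly iff it has isolated violations.
\end{proposition}

The converse of Theorem~\ref{thm:main} fails for the constraint with violation
set $\{\texttt{FFF},\texttt{FTT},\texttt{TFT}\}$~\cite[Example~17]{revised}.
The local hypothesis is therefore strictly weaker than rounding-friendliness,
and it does not force the violation set to be affine.

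\section{Conclusion and Future Directions}
The isolation theorem follows from one linear equation and the uniqueness of
the Walsh-Fourier expansion. The argument also explains what isolated
violations mean for a solver: zeros round correctly as long as at most one
coordinate is far from Boolean. It would be useful to know how the best radius
$\delta$ in Proposition~\ref{prop:local} depends on the length of the
constraint.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Theorem~\ref{thm:main} (restated).}
\textit{Every rounding-friendly constraint has isolated violations.}

\begin{proof}
Let $c$ be rounding-friendly, and take two violations that differ in one
variable. After renumbering, they are $(b,1)$ and $(b,-1)$ with
$b\in\{\pm1\}^{n-1}$. Write
\begin{equation}
\label{eq:split}
\FE_c(y,x_n)=x_n\,G(y)+H(y),
\end{equation}
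where $G$ and $H$ are multilinear in $y=(x_1,\dots,x_{n-1})$.

If $\sgn(y)=b$, then $G(y)=0$, since otherwise $\bigl(y,\,-H(y)/G(y)\bigr)$
would be a zero of $\FE_c$ that rounds to $(b,1)$ or $(b,-1)$. In particular,
the multilinear polynomial $z\mapsto G(b+z/2)$ vanishes on $\{\pm1\}^{n-1}$, so
it is zero by Theorem~\ref{thm:expansion}. Hence $G\equiv0$, and $x_n$ is not
essential.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

\noindent\textbf{Proposition~\ref{prop:local} (restated).}
\textit{A constraint is locally rounding-friendly iff it has isolated
violations.}

\begin{proof}
$\Rightarrow$: Repeat the preceding proof using only the points
$y=b+\delta z$ with $z\in\{\pm1\}^{n-1}$. Each has $\sgn(y)=b$, and every point
$(y,t)$ with $t\in\R$ is $\delta$-almost Boolean. So $z\mapsto G(b+\delta z)$
vanishes on $\{\pm1\}^{n-1}$, and again $G\equiv0$.

\noindent$\Leftarrow$: Suppose $c$ has isolated violations. Fix a violation $v$
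and an index $i$. Renumber so that $i=n$, write $v=(b,s)$, and split $\FE_c$ as
in~\eqref{eq:split}.
\begin{itemize}
\item If $x_n$ is not essential, then $G$ vanishes on $\{\pm1\}^{n-1}$. Thus
$G\equiv0$ and $H(b)=1$.
\item If $x_n$ is essential, then $\FE_c(b,s)=1$ and $\FE_c(b,-s)=0$. Thus
$H(b)=sG(b)=\tfrac12$.
\end{itemize}
In both cases, by continuity, every sufficiently small $\delta>0$ has the
property that $H(y)>0$ and $sG(y)\ge0$ whenever $\|y-b\|_\infty\le\delta$. For
such $y$, and every real $t$ with $\sgn(t)=s$,
\begin{equation}
\label{eq:positive}
\FE_c(y,t)=|t|\cdot sG(y)+H(y)>0.
\end{equation}
Choose one $\delta\in(0,1)$ that works for all of the finitely many pairs
$(v,i)$.

Now let $l$ be $\delta$-almost Boolean, and suppose that $v=\sgn(l)$ is a
violation. Since $\delta<1$, there is an index $i$ such that
$|l_j-v_j|\le\delta$ for all $j\ne i$. Applying \eqref{eq:positive} to the pair
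$(v,i)$ gives $\FE_c(l)>0$. Therefore no $\delta$-almost Boolean zero rounds to
a violation.
\end{proof}

\end{document}
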